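# Learning Hierarchical Latent Class Models from Quartets: The Minimum Number of Submodels

Claude

*Autonomous unpublished manuscript*

**Abstract**

The structure of a hierarchical latent class (HLC) model is a tree with $n$ observed leaves and hidden internal nodes. Chen and Zhang asked how few submodels on four variables suffice to find the $k$ latent variables adjacent to leaves. They used $O(kn^2)$ error-free submodels, and phylogenetic methods use $O(n^2)$. We show that the worst-case minimum is $n^2/10+O(n)$, and that this many submodels reveal the entire tree. If up to $e$ submodels may be wrong, where $1\le e=o(n)$, the minimum is $(1+o(1))(e+1)n^2/12$. The same number suffices when every variable may occur in $e$ wrong submodels. When $(e+1)k^2\log n=o(n)$, our algorithm is optimal within a factor $1+o(1)$ on each individual tree.

## 1 Introduction

An HLC model explains the dependence among *manifest* (observed) variables by a tree of *latent* (hidden) variables (Zhang 2004). Searching over such trees is slow. Chen and Zhang (2006a) therefore proposed to fit submodels to *quartets*, which are sets of four manifest variables, and to combine the results. Each fit is expensive, which leads to the following question:

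> How many quartet submodels must be learned before the latent structure is known?

They studied this question for the *shallow* latent variables, those with a manifest neighbor. Their Theorem 2 finds the $k$ shallow variables of a model with $n$ manifest variables from at most $k(n-2)(n-3)$ submodels, provided that none is wrong.

This paper determines the answer, including its leading constant. We recover all latent variables, and we allow $e$ wrong submodels. Put

$$\lambda=e+1,\qquad \rho=\begin{cases}1/5&\text{if } e=0,\\ \lambda/6&\text{if } e\ge1.\end{cases}$$

We prove two results.

1. In the worst case, $\rho\binom n2$ submodels are necessary, even for the shallow variables alone. For the whole structure, $\rho\binom n2+O(\lambda^2n)$ are sufficient.
2. Suppose the shallow variables have $s_1,\dots,s_k$ manifest neighbors. On every such structure, $\rho\sum_i\binom{s_i}2-O(\lambda k)$ submodels are necessary and $\rho\sum_i\binom{s_i}2+O(\lambda^2kn\log n)$ are sufficient.

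The algorithm is deterministic. It is given $e$ but no information about the structure. The lower bounds apply to all algorithms that are always correct.

## 2 Related work

The closest results concern the reconstruction of rooted trees from experiments on three leaves. They apply here because a quartet containing a fixed leaf simulates such an experiment. For trees of degree $d$, Pearl and Tarsi (1986) use $O(dn\log n)$ experiments. Kannan *et al.* (1996) studied the model further, and Brodal *et al.* (2001) proved the tight bound $\Theta(nd\log_dn)$.

For unrestricted degree, the order $n^2$ is thus known. The usual lower bound hides one pair of leaves in a star (see also Emamjomeh-Zadeh and Kempe 2018), and our Theorem 1 refines that argument. Every pair must occur in some quartet, so an algorithm whose quartets all share a leaf needs at least $\binom{n-1}2/3\sim n^2/6$ of them on the star. No algorithm of that kind can reach our bound.

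Errors have been studied mostly for binary trees. Wu *et al.* (2008), Brown and Truszkowski (2010), and Arvanitakis *et al.* (2026) treat random errors. Quartet cleaning (Berry *et al.* 1999) corrects adversarial errors when all quartets are given. The error threshold $(n-3)/2$ is familiar from that setting, and checking quartets within five-leaf sets goes back to Bandelt and Dress (1986). Our Lemma 2 adapts these ideas. For HLC models, Chen and Zhang (2006b) examine the probability of errors and propose a method for coping with them. To our knowledge, the optimal constant for trees of unrestricted degree was not known, with or without errors.

We also borrow three standard tools: the majority algorithm of Boyer and Moore (1991), the polynomial construction of transversal designs (Bush 1952), and the existence of Steiner systems (Wilson 1975).

## 3 HLC Structures and Problem Statement

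We follow the terminology of Chen and Zhang (2006a). A *regular structure* $\mathcal S$ is an unrooted tree whose leaves are the manifest nodes and whose other nodes are latent and have degree at least 3. Let $\mathbf Y$ be the set of manifest nodes, and let $n=|\mathbf Y|\ge5$. The *star* is the structure with one latent node.

The manifest neighbors of a shallow node form a *sibling cluster*. Identifying the shallow nodes means listing these clusters, whose sizes we denote by $s_1,\dots,s_k$. Deleting a latent node $H$ breaks the tree into components. Their sets of manifest nodes are the *branches* at $H$.

For $\mathbf X\subseteq\mathbf Y$, the *sub-structure* $\mathcal S|_{\mathbf X}$ is the smallest subtree containing $\mathbf X$, with nodes of degree 2 suppressed. The sub-structure of a quartet is the *dogbone* $[XY|WZ]$ if some edge separates $\{X,Y\}$ from $\{W,Z\}$. If no edge splits the quartet into two pairs, it is a *fork*.

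A routine QML reports a fork or a dogbone for any quartet $\mathbf Q$. The data are fixed, so asking again gives the same answer. We call $\mathbf Q$ *wrong* if the answer is not $\mathcal S|_{\mathbf Q}$.

**Assumption 1** *For a known integer $e\ge0$, one of the following holds:*

*(i) at most $e$ quartets are wrong, and $n\ge2e+4$;*

*(ii) every manifest node lies in at most $e$ wrong quartets, and $n\ge3e+4$.*

Chen and Zhang assume $e=0$. In both (i) and (ii), every node lies in at most $e$ wrong quartets, so there are at most $en/4$ wrong quartets in all.

Answers are stored. The *cost* of a computation is the number of distinct quartets it passes to QML. All constants in $O(\cdot)$ are absolute.

## 4 Technical Preparations

This section obtains reliable information from QML without regard to constant factors. The first lemma is standard.

**Lemma 1** *A regular structure is determined by the sub-structures of the quartets that contain a given manifest node $Z$.*

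**Proof:** Root the tree at $Z$. Every latent node is the lowest common ancestor of two manifest nodes $X,Y\neq Z$. A further node $W\ne Z$ lies below this ancestor exactly when the sub-structure of $\{X,Y,W,Z\}$ is not $[XY|WZ]$. So the sets of manifest descendants of the latent nodes are determined, and they determine the tree. □

The next lemma corrects a single quartet.

**Lemma 2** *Under Assumption 1, the sub-structure of any quartet $\mathbf Q$ can be computed at cost at most $12\lambda$.*

**Proof:** Choose $\min(3e,n-4)$ manifest nodes $Z$ outside $\mathbf Q$. For each, ask the four quartets in $\mathbf Q\cup\{Z\}$ that contain $Z$. If a structure on these five nodes fits the answers, it is unique by Lemma 1, and $Z$ votes for its restriction to $\mathbf Q$. Otherwise $Z$ votes arbitrarily. The answer for $\mathbf Q$ itself is one more vote. The cost is at most $12e+1$.

Different votes use disjoint sets of quartets, and a vote is correct unless it uses a wrong one. In case (i), at most $e$ of at least $2e+1$ votes are incorrect. In case (ii), every quartet used has at least three nodes in $\mathbf Q$, so at most $4e/3$ of the $3e+1$ votes are incorrect. In both cases the majority is right. □

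**Lemma 3** *Under Assumption 1:*

1. *Given manifest nodes $U_1,U_2,U_3$ from different branches at $H$, one can decide at cost at most $36\lambda$ whether two manifest nodes share a branch at $H$.*
2. *Any sub-structure $\mathcal S|_{\mathbf X}$ can be computed at cost $O(\lambda|\mathbf X|^2)$.*

**Proof:** Use Lemma 2 for every quartet.

(1) A further node $X$ is in the branch of $U_i$ exactly when $\{X,U_1,U_2,U_3\}$ gives the dogbone pairing $X$ with $U_i$. Two nodes $X,Y$ outside these three branches share a branch exactly when $\{X,Y,U_1,U_2\}$ gives $[XY|U_1U_2]$. So three quartets suffice.

(2) Insert the nodes one at a time. For each current latent node and each edge at it, the first test above tells whether the new node lies in that direction. If all tests at some latent node fail, attach the new node there. Otherwise attach it by subdividing the edge toward which all latent nodes point. Each insertion takes $O(|\mathbf X|)$ tests. □

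We call the test in part 1 a *comparison*.

## 5 Minimizing the Number of Quartets: The Principle

A four-element set *witnesses* a set $\mathbf A$ if it contains exactly two members of $\mathbf A$. A quartet that witnesses a branch is a dogbone. The lower bound comes from the need to witness every pair and every triple of siblings.

**Theorem 1** *Suppose an algorithm finds the sibling clusters of every regular structure on $\mathbf Y$ whenever at most $e$ quartets are wrong. Then on every structure $\mathcal S$, when no quartet is wrong, its cost is at least*

$$\rho\sum_{i:\,s_i\ge5}\binom{s_i}2 .$$

*If $n\le2e+3$, no such algorithm exists.*

**Proof:** Run the algorithm on $\mathcal S$ with correct answers. For a cluster $\mathbf C$ of size $s\ge5$, let $\mathcal F$ consist of the asked quartets that are forks and have at least two nodes in $\mathbf C$. These families are disjoint for different clusters, since two nodes from each of two clusters give a dogbone. It therefore suffices to show that $|\mathcal F|\ge\rho\binom s2$.

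Let $\mathbf A\subset\mathbf C$ have two or three members. Detach them from their latent neighbor $H$ and attach them to a new latent node adjacent to $H$. The resulting structure $\mathcal S'$ is regular and has different sibling clusters. It differs from $\mathcal S$ only on quartets that witness $\mathbf A$ and are forks in $\mathcal S$.

If at most $e$ such quartets were asked, the same run could occur on $\mathcal S'$ with at most $e$ wrong quartets. Hence at least $\lambda$ members of $\mathcal F$ witness $\mathbf A$. Applied to pairs, this gives $6|\mathcal F|\ge\lambda\binom s2$, which settles $e\ge1$.

Now let $e=0$. Each pair in $\mathbf C$ divides a weight of 1 equally among the members of $\mathcal F$ that contain it. Call the pair *private* if there is only one such member. The private pairs of a quartet contain no triangle, because the three nodes of the triangle would have no witness. So a quartet has at most four private pairs, and it receives weight at most $4+2\cdot\frac12=5$. Thus $5|\mathcal F|\ge\binom s2$.

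For the last claim, take a path of three latent nodes. Attach $X,Y$ to the first, $W$ to the second, and all other manifest nodes to the third. Exchanging $Y$ and $W$ changes the clusters, but it changes only the $n-3$ quartets containing $X,Y,W$. If $n-3\le2e$, some list of answers is within $e$ errors of both structures. □

To match this bound we need a pattern that spends only $\rho$ quartets per pair and still provides enough witnesses. Let $q=6$ if $e=0$, and $q=4$ otherwise. Let $g$ be the least prime with $g\ge\max(7,\lambda)$, so that $g=O(\lambda)$. A *cell* is a pair $(i,x)\in\{1,\dots,q\}\times\mathbb Z_g$, and $i$ is its *row*.

The pattern consists of *blocks* of four cells, arranged in *layers*. Each layer has one block for each of the $g^2$ functions $f(x)=a+bx$ over $\mathbb Z_g$.

- For $e\ge1$ there are $\lambda$ layers. Layer $c\in\{1,\dots,\lambda\}$ has the blocks $\{(i,\,ci^2+f(i)):1\le i\le4\}$.
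- For $e=0$ there are three layers. Their blocks are, respectively,
$$\{(i,f(i)):i=1,2,3,4\},\qquad\{(i,f(i)):i=3,4,5,6\},$$
$$\{(1,f(1)),\ (2,f(2)),\ (5,f(5)+1),\ (6,f(6)+1)\}.$$

In both cases there are $\rho\binom q2g^2$ blocks, and each cell lies in at most $2\lambda g$ of them.

**Proposition 1** *Let $\mathbf A$ be a set of at least two cells, no two in the same row. Then more than $e|\mathbf A|/2$ blocks witness $\mathbf A$.*

**Proof:** Fix a layer, and let $\mathbf A'$ be the part of $\mathbf A$ in its four rows. Any two cells of $\mathbf A'$ lie in exactly one block of the layer. This has two consequences.

(a) If $|\mathbf A'|=2$, the layer contains a witness.

(b) If $|\mathbf A'|\ge3$ and no block of the layer contains $\mathbf A'$, the layer contains at least three witnesses. Indeed, if no block contains three cells of $\mathbf A'$, each pair gives its own witness. Otherwise three cells lie in a block and a fourth does not. The three blocks joining the fourth cell to the others are then witnesses.

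Let $e\ge1$. If $|\mathbf A|=2$, then (a) gives $e+1$ witnesses. If $|\mathbf A|\ge3$, then $\mathbf A$ lies inside a block in at most one layer, because three values determine a quadratic polynomial. So (b) gives at least $3e>e|\mathbf A|/2$ witnesses.

Let $e=0$, and suppose there is no witness. Count the cells of $\mathbf A$ in rows $\{1,2\}$, in rows $\{3,4\}$, and in rows $\{5,6\}$. By (a), no two counts sum to 2. Since $|\mathbf A|\ge2$, two counts must equal 2 and the remaining one must be positive.

By (b), each layer then has a block containing its part of $\mathbf A$. Let $f_1,f_2,f_3$ define these blocks. The affine functions

$$f_3-f_1,\qquad f_1-f_2,\qquad f_2-f_3-1$$

vanish at the rows used by $\mathbf A$ in $\{1,2\}$, $\{3,4\}$ and $\{5,6\}$, respectively. Two of them have two zeros and so vanish identically. The three sum to $-1$, so the remaining one is the constant $-1$. But it has a zero, which is a contradiction. □

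## 6 Minimizing the Number of Quartets: The Algorithm

We first find the branches at one latent node $H$ of a sub-structure $\mathcal S|_{\mathbf X}$. The node is specified by three manifest nodes, as in Lemma 3. Call two nodes *equivalent* if they share a branch at $H$.

Suppose we have pairwise inequivalent nodes $R_0,\dots,R_\lambda$, called *anchors*. A *candidate* is a node of $\mathbf X$ equivalent to no anchor. A set of candidates is *clean* if no two members are equivalent. To *clean* a set is to discard members until it is clean. A node may be discarded only after it is found equivalent to a node that is still present, and this link is recorded.

The basic routine, Screen, takes $q$ disjoint clean sets of size at most $g$. It places the members of the $i$th set in distinct cells of row $i$. Each block with at least two occupied cells then defines a *current quartet*, consisting of:

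- its occupants, if there are four;
- its occupants and $R_c$, if there are three;
- its occupants, $R_c$ and $R_0$, if there are two.

Here $c$ is the layer of the block if $e\ge1$, and $c=1$ if $e=0$.

Screen asks all current quartets. While one of them is stored as a dogbone, it compares all pairs of occupants of that block. If two are equivalent, it discards one, empties its cell, and asks the current quartets that have changed. Otherwise the four nodes lie in different branches, so the answer is wrong, and Screen replaces it by a fork. We call this a *false alarm*.

Correcting a stored answer preserves Assumption 1. Each wrong quartet causes at most one false alarm in the entire run, so false alarms cost $O(\lambda^2n)$ in total. We leave them out of all costs until Theorem 2.

**Lemma 4** *Screen cleans the union of its inputs. Its cost is at most $\rho\binom q2g^2$, plus $O(\lambda^2)$ for each discarded node.*

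**Proof:** Each iteration discards a node or corrects an answer, so Screen stops. A discard takes at most six comparisons and changes at most $2\lambda g$ quartets. This gives the cost.

At the end, all current quartets are stored as forks. Suppose some branch still occupies a set $\mathbf A$ of at least two cells. These lie in different rows, because the inputs were clean. By Proposition 1, more than $e|\mathbf A|/2$ blocks witness $\mathbf A$. Their quartets are in truth dogbones, so they are wrong. For $e=0$ this is a contradiction.

For $e\ge1$, these quartets are distinct. Indeed, two different blocks with the same two or three occupants lie in different layers, so they use different anchors $R_c$. Each of the quartets contains two occupants of $\mathbf A$, and each occupant lies in at most $e$ wrong quartets. Hence there are at most $e|\mathbf A|/2$ of them, again a contradiction. □

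Larger sets are cleaned by repeated use of Screen.

**Proposition 2**

1. *Any $t$ candidates can be cleaned at cost at most $\rho\binom t2+O(\lambda^2t)$.*
2. *The union of $q$ disjoint clean sets, each of size at most $t$, can be cleaned at cost at most $\rho\binom q2t^2+O(\lambda^2t)$.*

**Proof:** If $t\le g$, compare all pairs, at cost $O(\lambda t^2)=O(\lambda^2t)$. Assume now that $t>g$.

(1) Wilson (1975) proved that for fixed $q$ and every sufficiently large $N\equiv1\pmod{q(q-1)}$, an $N$-element set has a family of $q$-subsets covering each pair exactly once. Take the least such $N\ge t/g$, so that $Ng=t+O(g)$. Divide the candidates into $N$ bundles of size at most $g$, some possibly empty. Clean the bundles by comparisons, at total cost $O(\lambda gt)$.

Now apply Screen to each $q$-set of bundles in the family. Any two bundles are screened together, so the result is clean. These calls cost at most $\rho\binom N2g^2+O(\lambda^2t)$, which gives the bound.

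(2) Let $T$ be the least integer that is at least $t/g$ and coprime to 30. Divide the $i$th set into bundles $\mathbf B_{i,x}$ of size at most $g$, for $x\in\mathbb Z_T$. For all $a,b\in\mathbb Z_T$, apply Screen to the bundles $\mathbf B_{i,a+bi}$, $1\le i\le q$.

The numbers $1,\dots,5$ are invertible modulo $T$, so any two bundles from different sets are screened together. The cost is at most $\rho\binom q2(Tg)^2+O(\lambda^2t)$, and $Tg=t+O(g)$. □

Cleaning all candidates at once would find the branches. However, it would spend quartets on pairs inside a branch, and the recursion would pay for these pairs again. FindBranches, shown in Figure 1, limits this waste by cleaning small groups first.

The algorithm has an integer parameter $h\ge6$. Put $G=q^6$ and $M=K\lambda h$, where $K$ is an absolute integer constant fixed in the proof of Theorem 2. Groups may be empty. They are *balanced* if their sizes differ by at most one.

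```
Procedure FindTree(X):
1. If |X| ≤ KM, compute the sub-structure by Lemma 3(2) and return it.
2. Pick M nodes of X and compute their sub-structure by Lemma 3(2).
3. Pick a latent node H of it with at most M/2 of them in each branch.
4. For each branch A returned by FindBranches(X, H),
5.     pick Z_A in X \ A and call FindTree(A ∪ {Z_A}).
6. Take disjoint copies of the resulting trees, merge their
   leaves Z_A into one latent node, and return this tree.

Procedure FindBranches(X, H):
1. Pick R_0 in X, from the branch of size > |X|/2 if there is one.
2. For c = 0, ..., λ,
3.     if c > 0, let R_c be any remaining node.
4.     Find the branch of R_c by comparisons and set it aside.
5.     If no node remains, return the branches found.
6. Divide the remaining nodes into q^h balanced groups.
7. For j = h, h-1, ..., 0,
8.     if j = h, clean each group by Proposition 2(1),
9.     else unite the groups q at a time, and clean each
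       union by Proposition 2(2).
10.    While j ≥ 6 and the groups are not balanced,
11.        compare a node of a largest group with all nodes of a
           smallest group; discard it if it is equivalent to one
           of them, and otherwise move it to that group.
12. Return all branches.
```

*Figure 1: Under Assumption 1, FindTree$(\mathbf Y)$ returns $\mathcal S$.*

Line 1 of FindBranches uses the algorithm of Boyer and Moore (1991). With at most $|\mathbf X|$ comparisons, it returns a member of the majority class whenever there is one. At Line 9, if the groups are balanced, the larger ones are distributed evenly, so that the unions are balanced too.

We call the pass with index $j$ *round $j$*. It ends with $q^j$ clean groups. After round 0, every candidate is connected by recorded links to exactly one member of a single clean group. This determines the branches.

Write $x_+=\max(x,0)$.

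**Proposition 3** *Let $m=|\mathbf X|$, and let the branches at $H$ have sizes $a_1,\dots,a_d$. The cost of FindBranches is at most*

$$\rho\sum_{i<i'}a_ia_{i'}-\frac\rho4\sum_i(a_i-G)_+(m-a_i)+O(\lambda^2hm).\tag{1}$$

*Suppose that $q^h\ge m$, that $\sigma$ branches are single nodes, and that $p$ branches are larger. Then the cost is also at most*

$$\rho\sigma^2/2+O\big(\lambda^2h(p+1)m\big).\tag{2}$$

**Proof:** Lines 1–5 cost $O(\lambda^2m)$. If the procedure stops there, take all the quantities below that refer to groups to be zero.

Let $m_{h+1}$ be the number of candidates, and let $m_j$ be the number left after round $j$. Put $D_j=m_{j+1}-m_j$ and $\Psi_j=m_j^2/(2q^j)$ for $j\le h$, and put $\Psi_{h+1}=0$.

*Cleaning in a round $j\ge6$.* We claim that this costs at most

$$\rho\Big(\frac{m_{j+1}^2}{2q^j}-\Psi_{j+1}\Big)+O(\lambda^2m)\ \le\ \rho(\Psi_j-\Psi_{j+1})+\frac{\rho mD_j}{q^j}+O(\lambda^2m).$$

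For $j=h$, every group size $t$ satisfies $t-1\le m_{h+1}/q^h$, and Proposition 2(1) gives the claim.

For $j<h$, put $x=m_{j+1}/q^{j+1}$. There are $q^j$ unions of groups of size at most $\lceil x\rceil$. If $x<1$, each union has at most $q$ nodes, and the total cost is $O(\lambda m)$. Otherwise Proposition 2(2) bounds the cost by $\rho q^j\binom q2x^2+O(\lambda^2m)$, which is the left side above.

*Balancing in a round $j\ge6$.* Before cleaning, the $q^j$ groups all have size $u$ or $u+1$ for some $u$. During Lines 10–11, the largest size never increases and the smallest never decreases.

A group that has received a node stays within one of the smallest size, so it never gives a node away afterwards. After receiving, it has at most $u$ members. It therefore receives no more nodes than it lost in the cleaning. Every execution of Line 11 is a move or a discard, so there are at most $D_j$ executions. Each makes at most $m/q^j$ comparisons, and a comparison costs at most $36\lambda\le216\rho$.

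*Rounds $5,\dots,0$.* These start from $G$ groups of size at most $t=\lceil m_6/G\rceil$. Round $j$ forms $q^j$ unions of groups of size at most $q^{5-j}t$. Since $\sum_{j=0}^5q^j\binom q2q^{2(5-j)}=\binom G2$, these rounds cost at most

$$\rho\binom G2t^2+O(\lambda^2m)\le\rho\big(m_6^2/2-\Psi_6\big)+O(\lambda^2m).$$

When we add these bounds, the terms $\Psi_j$ cancel. The total is at most

$$\frac{\rho m_6^2}2+217\rho m\sum_{j=6}^h\frac{D_j}{q^j}+O(\lambda^2hm).\tag{3}$$

*Proof of (1).* Let $b_i$ members of branch $i$ be in the groups after round 6. The $G$ groups are clean, so $b_i\le\min(a_i,G)$. Put

$$V=\sum_i(a_i-b_i)(m-a_i)\ \ge\ \sum_i(a_i-G)_+(m-a_i).$$

The sum $V$ counts, once or twice, each inequivalent pair that has a member outside these groups. Hence

$$\frac{m_6^2}2=\sum_{i<i'}b_ib_{i'}+\frac12\sum_ib_i^2\le\sum_{i<i'}a_ia_{i'}-\frac V2+\frac{Gm}2 .$$

By Line 1, every candidate lies in a branch of size at most $m/2$. So $m\sum_{j\ge6}D_j\le2V$. The middle term of (3) is thus at most $434\rho V/G$, which is at most $\rho V/4$ because $G\ge4096$. This proves (1).

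*Proof of (2).* The initial groups have at most one node each, so $D_h=0$. Only the $p$ larger branches lose nodes. Each has at most $q^{j+1}$ members in the groups when round $j<h$ begins, so $D_j\le pq^{j+1}$. Also $m_6\le\min(m,\sigma+pG)$, which gives $m_6^2\le\sigma^2+2pGm$. Substituting in (3) proves (2). □

The negative term in (1) will pay for the overhead of the recursion. We can now prove the main result.

**Theorem 2** *Under Assumption 1, for every $h\ge6$, FindTree$(\mathbf Y)$ returns $\mathcal S$ at cost at most*

$$\rho\binom n2+O(\lambda^2hn).$$

*If $q^h\ge n$, its cost is also at most*

$$\rho\sum_{i=1}^k\binom{s_i}2+O(\lambda^2hkn).$$

**Proof:** *Correctness.* To find $H$ at Line 3, start at any latent node and repeatedly step toward a branch holding more than half of the $M$ nodes. Every branch at $H$ in $\mathcal S|_{\mathbf X}$ then misses at least $M/2$ nodes of $\mathbf X$, so the recursion ends. The sub-structure on $\mathbf A\cup\{Z_{\mathbf A}\}$ is the component containing $\mathbf A$ together with its edge to $H$, with $Z_{\mathbf A}$ in place of $H$. Correctness follows by induction.

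The same observation shows that each call reconstructs a copy of a subtree of $\mathcal S$ whose inner nodes keep all their neighbors. The subtrees of its recursive calls partition its edges.

Say that a call is *small* if it stops at Line 1, and *large* otherwise. The small calls partition the fewer than $2n$ edges of $\mathcal S$, so their input sizes sum to at most $4n$. By Lemma 3 they cost $O(\lambda KMn)$ in total. False alarms cost $O(\lambda^2n)$.

*The first bound.* Consider a large call on $m$ nodes. We have

$$\sum_{i<i'}a_ia_{i'}=\binom m2-\sum_i\binom{a_i+1}2+m.$$

By (1) and Lemma 3, its cost without recursive calls is at most

$$\rho\Big[\binom m2-\sum_i\binom{a_i+1}2\Big]-\frac\rho4\sum_i(a_i-G)_+(m-a_i)+C\lambda(\lambda hm+M^2),$$

where $C$ is an absolute constant independent of $K$. Call the last term the *overhead*. Since $M=K\lambda h$ and $m>KM$, it is at most $2C\lambda Mm/K$.

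Fix $K\ge\max(192C,\ 2\cdot6^6+2)$. If branch $i$ gives a large call, then $a_i-G\ge(a_i+1)/2$. We also have $m-a_i\ge M/2$ and $\rho\ge\lambda/6$. Therefore

$$\frac\rho4(a_i-G)(m-a_i)\ \ge\ \frac{\lambda M(a_i+1)}{96}\ \ge\ \frac{2C\lambda M(a_i+1)}K .$$

So the overhead of every large call except the first is cancelled by its own negative term in its parent's bound. The first call has overhead $O(\lambda^2hn)$. The bracketed terms telescope to at most $\binom n2$. Since $K$ is constant, the first bound follows.

*The second bound.* Each latent node $H$ is chosen in at most one large call. Let it have $s$ manifest and $\ell$ latent neighbors in $\mathcal S$. In that call, $p\le\ell$ and $\sigma\le s+\ell\le n$. By (2) and Lemma 3, the cost without recursive calls is at most

$$\rho\binom s2+O\big(\lambda^2h(\ell+1)n\big).$$

In the tree formed by the latent nodes, every node of degree at most 2 is shallow. That tree therefore has at most $2k$ nodes, and the sum of $\ell+1$ over them is at most $6k$. Summing over the large calls gives the second bound. □

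Theorems 1 and 2 together answer the question of Section 1.

**Corollary 1** *Under Assumption 1, the following hold both for finding the sibling clusters and for finding $\mathcal S$.*

1. *The least possible worst-case cost lies between $\rho\binom n2$ and $\rho\binom n2+O(\lambda^2n)$. It is $n^2/10+O(n)$ for $e=0$, and $(1+o(1))(e+1)n^2/12$ for $1\le e=o(n)$.*
2. *Let $h=\max(6,\lceil\log_qn\rceil)$. If $\lambda k^2\log n=o(n)$, then FindTree costs at most $1+o(1)$ times what any correct algorithm spends on the same structure when no quartet is wrong.*

**Proof:** For part 1, apply Theorem 1 to the star and Theorem 2 with $h=6$. For part 2, Theorem 1 gives the lower bound $\rho\sum_i\binom{s_i}2-6\rho k$. By convexity, $\sum_i\binom{s_i}2\ge n(n-k)/(2k)$. The ratio of the second bound of Theorem 2 to the lower bound is therefore $1+O(\lambda k^2\log n/n)$. □

With the value of $h$ in part 2, the initial groups have at most one node. Wilson's theorem is then not needed, and the algorithm is explicit and runs in polynomial time.

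## 7 An Example

Let $e=0$, and consider a star on $Y_0,\dots,Y_{12}$. The 13 quartets $\{Y_i,Y_{i+1},Y_{i+3},Y_{i+9}\}$, with indices modulo 13, cover each of the 78 pairs exactly once. All are forks. They would also all be forks if $\{Y_0,Y_1,Y_3\}$ had a latent node of its own, because none of them witnesses this triple. Covering the pairs is thus not enough, and Theorem 1 requires at least 16 quartets.

Now let Screen receive six clean sets of seven nodes. It begins with 147 quartets for the 735 pairs in different rows. Suppose the nodes $X,Y,W$ in cells $(1,0),(2,0),(3,0)$ are siblings and form a branch, and that no other nodes are equivalent.

- The first-layer block with $f=0$ contains all three nodes. It gives a fork and reveals nothing.
- The third-layer block $\{(1,0),(2,0),(5,1),(6,1)\}$ gives a dogbone. Screen finds that $X$ and $Y$ are equivalent and discards, say, $Y$.
- In the first-layer block, the anchor $R_1$ now replaces $Y$. The new quartet is a dogbone, so Screen finds that $X$ and $W$ are equivalent and discards one of them.
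- All current quartets are now forks, and Screen stops.

The shift by 1 in the third layer is needed. Without it, the five cells $(1,0),\dots,(5,0)$ would have no witness.

## 8 Conclusions

With correct submodels, the worst-case number of quartets needed to find the shallow latent variables is $n^2/10+O(n)$. The deep latent variables can be found within the same bound. With $1\le e=o(n)$ wrong submodels, the constant $1/10$ becomes $(e+1)/12$.

The constants in our lower-order terms are large, so the results are asymptotic. We have not determined the linear term, or the best constant for randomized algorithms that may fail with small probability.
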